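# SHORTEST PATHS, NETWORK LOADING, AND THE LIMITS OF LINEAR PROGRAMMING FORMULATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single commodity network loading problem, a demand must travel between two nodes of an undirected network, and capacity is bought on the arcs in whole units of several facility types. For up to three types with nested capacities and common breakeven points, Magnanti and Mirchandani showed that a linear program built from cutset inequalities has an integer optimal solution. We determine exactly how far this theorem extends. Call a vector of facility prices a *tariff*, and let the prices on each arc be a nonnegative multiple of a tariff from a given set.

We prove three results. (i) For any number of facility types, any integer capacities and any demand, the strongest cutset linear program has an integer optimal solution on every network if and only if the tariffs pass a single knapsack test. The test is weaker than the common breakeven condition. (ii) Fix the capacities, a finite set of rational tariffs, and the residue of the demand modulo the least common multiple of the capacities. Then the same test gives a dichotomy. Either the problem is polynomially solvable and has linear programming formulations of polynomial size, or it is strongly NP-hard and some networks with $m$ arcs need $2^{m^{\Omega(1)}}$ inequalities in every exact formulation. (iii) For nested capacities and unrestricted demands, a finite set of rational tariffs falls on the easy side exactly when its arc cost functions are proportional.

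**Keywords:** Shortest paths, network loading, cutset inequalities, extended formulations, complexity dichotomy.

**Abbreviated title:** LIMITS OF FORMULATIONS FOR NETWORK LOADING.

## 1. INTRODUCTION

Suppose that $d$ units of a commodity must move from an origin to a destination, and that each arc can be loaded with any number of facilities of several sizes. If all the flow had to follow one route, we would price each arc by solving a knapsack problem and then find a shortest path. When the flow may split, arcs that offer good prices for different sizes can cooperate, and several questions arise. For which prices does one path remain optimal? For which prices do inequalities derived from single cuts give an exact linear program? When they fail, can a different linear program of moderate size succeed?

Such questions matter in telecommunications and freight planning. There, the price of a line or a truck is typically the length of the link times a rate taken from one of a few schedules. Magnanti and Mirchandani [9] treated the case of one schedule. They considered capacities $1$, $C$ and $\lambda C$, and assumed that the price ratios of the three facilities, called the *breakeven points*, agree on all arcs. Their main result (Theorem 5.3 of [9]) states that three families of cutset inequalities then yield a linear program with an integer optimal design. They also gave an example in which the breakeven points vary and the linear program is not exact.

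Later research has followed two directions. On the polyhedral side, Pochet and Wolsey [10] described the convex hull of the integer knapsack cover set for any number of *nested* capacities, meaning that each capacity divides the next. This set is the relaxation associated with one cut. Atamtürk and Günlük [1] survey the many extensions. On the algorithmic side, Chopra, Gilboa and Sastry [4] studied the two-facility problem and the one-facility problem with flow costs. Both are NP-hard when prices vary freely from arc to arc, and both are polynomially solvable when $\lfloor d/C\rfloor$ is bounded. Sastry [12] gave further exact algorithms and reformulations. Chakrabarty, Chekuri, Khanna and Korula [3] note that the general problem has a simple 2-approximation. These results leave open what happens between one schedule and arbitrary prices.

We settle this range for any number of facility types, with no divisibility assumption. We call a set of price schedules, or tariffs, *compatible* at a demand $d$ if the following holds. After each tariff is scaled so that covering $d$ costs one, buying every facility type from its cheapest tariff still costs one.

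Theorem 4.4 shows that compatibility is necessary and sufficient for the cutset linear program to be exact on all networks. It contains the theorem of [9]. Theorem 5.2 concerns fixed capacities, a fixed finite set of rational tariffs and a fixed residue class of demands. It shows that when compatibility fails at large demands, the problem is strongly NP-hard and has no exact formulation of polynomial size. The second conclusion needs no complexity assumption. For example, in the three-facility model of [9] with unrestricted demand, any two distinct rational pairs of breakeven points, however close, already make the problem hard.

Sufficiency is the short direction, and rests on the same duality between paths and cuts as the proof in [9]. The main work lies in the converse statements, for which we know of no earlier version. Their starting point is a phenomenon visible in Figure 3 of [9]: a small flow can travel against a large one and cancel part of it.

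Section 2 gives the formulations, and Section 3 treats compatible tariffs. Section 4 introduces a family of networks that exposes any incompatibility, and proves the characterization. Section 5 uses the same networks to prove the dichotomy, with the bound on formulation size completed in Appendix I. Section 6 lists some open problems.

## 2. NOTATION AND MODEL FORMULATIONS

Let $G=(N,A)$ be a connected undirected graph with origin $O$ and destination $D$. Parallel arcs are allowed. The demand $d$ is a positive integer. There are $K$ facility types with positive integer capacities $u=(u_1,\dots,u_K)$. A *configuration* $z\in\mathbb Z_+^K$ *covers* $f$ if $u\cdot z\ge f$. A *tariff* is a vector $c\in\mathbb R^K$ with positive entries, and its *cost function* is

$$\phi_c(f)=\min\{c\cdot z: z \text{ covers } f\},\qquad f=0,1,2,\dots$$

This function is nondecreasing and subadditive, and vanishes only at $0$. Write $a\wedge b$ for the componentwise minimum of two tariffs. Buying each facility from the cheaper tariff shows that

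$$\phi_{a\wedge b}(f)=\min_{0\le s\le f}\ [\phi_a(s)+\phi_b(f-s)].\tag{2.1}$$

Let $\mathcal T$ be a nonempty set of tariffs. A *$\mathcal T$-network* assigns to each arc $e$ a tariff $c^e\in\mathcal T$ and a length $\ell_e\ge0$. Loading the configuration $x_e$ on $e$ costs $\ell_e\,c^e\cdot x_e$. The common breakeven case is the case $|\mathcal T|=1$. For an $O$-$D$ cutset $\{S,T\}$, let $X_{S,T}\in\mathbb R^K$ be the sum of the vectors $x_e$ over its arcs.

**[Problem P(IP)]:**

$$\text{minimize }\sum_{e\in A}\ell_e\,c^e\cdot x_e\quad\text{subject to}\quad u\cdot X_{S,T}\ge d\ \text{ for all $O$-$D$ cutsets},\quad x_e\in\mathbb Z^K_+ .$$

Denote its optimal value by OPT. By the max-flow min-cut theorem and the integrality of maximum flows,

$$\mathrm{OPT}=\min\Big\{\sum_{e\in A}\ell_e\,\phi_{c^e}(|f_e|): f\text{ is an integer $O$-$D$ flow of value }d\Big\},\tag{2.2}$$

where $f_e$ is the net flow on $e$.

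Let $Q$ be the convex hull of the configurations that cover $d$. It is a polyhedron with recession cone $\mathbb R_+^K$, so it is described by $z\ge0$ and finitely many inequalities $\alpha\cdot z\ge1$. In each of them $\alpha_k\ge1/d>0$ for all $k$, since $d$ facilities of any one type cover $d$.

**[Problem P(HULL)]:**

$$\text{minimize }\sum_{e\in A}\ell_e\,c^e\cdot x_e\quad\text{subject to}\quad X_{S,T}\in Q\ \text{ for all $O$-$D$ cutsets},\quad x_e\in\mathbb R^K_+ .$$

Denote its optimal value by LP. The integer solutions of P(HULL) are the solutions of P(IP), so P(HULL) has an integer optimal solution exactly when $\mathrm{LP}=\mathrm{OPT}$.

No inequality in the design variables that is derived from a single cutset can strengthen P(HULL). To see this, write $X_{S,T}$ as the mean of a random covering configuration. Place all its facilities of type $k$ on one arc $e$ of the cutset, chosen with probability proportional to $x_{ek}$. This random integer design covers the cutset, and its mean on the cutset is $x$.

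For nested capacities, the partition inequalities of [10] describe $Q$ explicitly. For $u=(1,C,\lambda C)$, the description consists of nonnegativity, the capacity inequality, and inequalities (5.1)–(5.3) of [9]. In that case P(HULL) is the linear program P(FACET3) of [9], with the flows projected out and the upper bounds omitted.

We also consider more general linear programs. Fix the graph, the assignment of tariffs and the demand. An *exact formulation* is a system of linear inequalities, in $x$ and any additional variables, over which the minimum of $\sum_e\ell_e\,c^e\cdot x_e$ equals OPT for every $\ell\ge0$. Its *size* is the number of inequalities.

Finally, a bundle of parallel arcs with prices $\ell c^1,\dots,\ell c^m$ acts as one arc of length $\ell$ and tariff $c^1\wedge\dots\wedge c^m$, in both P(IP) and P(HULL). When building $\mathcal T$-networks we may therefore use any minimum of finitely many positive multiples of members of $\mathcal T$. We call such a tariff *available*.

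## 3. COMPATIBLE TARIFFS

Define the *envelope* $\alpha$ of $\mathcal T$ at the demand $d$, and a number $\theta$, by

$$\alpha_k=\inf_{c\in\mathcal T}\frac{c_k}{\phi_c(d)},\qquad \theta=\phi_\alpha(d).$$

Since $\phi_c(d)\le d\,c_k$, the envelope is a tariff. Clearly $\theta\le1$. We say that $\mathcal T$ is *compatible at $d$* if $\theta=1$. Equivalently, some inequality $\alpha'\cdot z\ge1$ that is valid for $Q$ satisfies $c\ge\phi_c(d)\,\alpha'$ for all $c\in\mathcal T$. A single tariff is compatible at every demand.

Let SP be the length of a shortest $O$-$D$ path with respect to the arc costs $\ell_e\phi_{c^e}(d)$. Loading each arc of this path with a cheapest configuration that covers $d$ gives a feasible design of cost SP. As in [9], we call it the *loaded shortest path solution*.

**Proposition 3.1.** *On every $\mathcal T$-network,*

$$\theta\cdot\mathrm{SP}\le \mathrm{LP}\le\mathrm{OPT}\le\mathrm{SP}.$$

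*If $\mathcal T$ is compatible at $d$, then the loaded shortest path solution is optimal for P(HULL), and there is an exact formulation of size $O(K|A|)$.*

**Proof.** Only the first inequality needs proof. Let $x$ be feasible for P(HULL). Then $\alpha\cdot X_{S,T}\ge\theta$ for every $O$-$D$ cutset, so there is a flow $g$ of value $\theta$ with $|g_e|\le\alpha\cdot x_e$ on every arc. Since $c^e\ge\phi_{c^e}(d)\,\alpha$, decomposing $g$ into paths and cycles gives

$$\sum_e\ell_e\,c^e\cdot x_e\ \ge\ \sum_e\ell_e\,\phi_{c^e}(d)\,|g_e|\ \ge\ \theta\cdot\mathrm{SP}.$$

If $\theta=1$, consider the system that requires $x\ge0$ and a unit flow $g$ with $|g_e|\le\alpha\cdot x_e$. The loaded shortest path solution satisfies it, and the same inequalities show that no solution is cheaper. ⊗

**Example 1.** Let $u=(1,10,30)$ and $d=74$, as in Example 1 of [9], where $z_1+4z_2+8z_3\ge24$ is shown to be valid for $Q$. Consider all tariffs $c=(1,m^1,m^2)$ with $m^2\le8$ and $m^2\le2m^1$. Each has $\phi_c(74)\le3m^2$, and so $c\ge\phi_c(74)\,(1,4,8)/24$. The whole set is compatible. Thus the linear program of [9] stays exact when every arc chooses its own breakeven points from this two-dimensional region. ⊗

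**Remark.** The model in [9] also permits negative lengths, together with bounds $x_{ek}\le L$ for a large integer $L$. If $L\ge d$, the conclusion for compatible tariffs carries over. Treat the negative lengths as zero, find the loaded shortest path solution, and raise all variables on the negative arcs to $L$. This minimizes the nonnegative and the negative parts of the objective simultaneously.

## 4. INCOMPATIBLE TARIFFS AND CROSSING NETWORKS

We now show that every incompatible set of tariffs defeats P(HULL). We first reduce to two tariffs, then build networks from them, and finally compare integer and fractional designs.

Given tariffs $a$ and $b$, write $w=a\wedge b$ and $\psi=\phi_w$. An integer $s$ with $0\le s\le d$ is an *optimal split* of $d$ if $\phi_a(s)+\phi_b(d-s)=\psi(d)$. By (2.1), an optimal split exists. For a positive integer $h$, we call $(a,b)$ *separated at $(d,h)$* if:

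- **(S1)** every optimal split of $d$ is at most $h$; and
- **(S2)** whenever $0\le f,f'\le h$ and $0\le g,g'\le d$ are integers with $\phi_a(f)+\phi_b(g)=\phi_a(f')+\phi_b(g')$, we have $\phi_a(f)=\phi_a(f')$.

**Lemma 4.1.** *If $\mathcal T$ is not compatible at $d$, then there are available tariffs $a,b$ that are separated at $(d,d)$ and satisfy $\psi(d)<\min\{\phi_a(d),\phi_b(d)\}$.*

**Proof.** Scale every $c\in\mathcal T$ so that $\phi_c(d)=1$. Some configuration $z$ covers $d$ and has $\alpha\cdot z<1$. For each $k$, choose a tariff whose $k$th entry is close enough to $\alpha_k$. This gives finitely many tariffs whose minimum covers $d$ at a cost below one.

Take a minimal set $c^1,\dots,c^m$ with this property, and note that $m\ge2$. Put $a^0=c^1\wedge\dots\wedge c^{m-1}$ and $b=c^m$. By minimality, $\phi_{a^0}(d)=\phi_b(d)=1>\phi_{a^0\wedge b}(d)$.

Let $a=\rho a^0$. The required strict inequality holds for all $\rho$ near $1$, and (S1) is trivial for $h=d$. Condition (S2) fails only when $\rho$ is one of the finitely many ratios

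$$\frac{\phi_b(g')-\phi_b(g)}{\phi_{a^0}(f)-\phi_{a^0}(f')}.$$

Choose $\rho$ near $1$ and different from all of them. ⊗

### Construction of a crossing network

The data are a nonempty set $J$ of *blue lines* and a sequence of *phases*, each with its own nonempty set of *red lines*. Every red line $i$ and blue line $j$ have a weight $\omega_{ij}\ge0$, and every blue line has a toll $\tau_j\ge0$.

**Step 1.** Create a sequence of *hubs*, starting with $O$ and ending with $D$, so that each phase lies between two consecutive hubs. A red line is a path between the two hubs of its phase. A blue line is an $O$-$D$ path that runs through all phases and avoids the intermediate hubs.

**Step 2.** A phase with red lines $I$ has one *round* for each pair $(i,j)\in I\times J$, in any order. Within the phase, every line of $I\cup J$ alternates between *long* and *short* arcs. It starts and ends with a long arc, and has one short arc for each round.

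**Step 3.** In round $(i,j)$, the lines $i$ and $j$ share their short arc and traverse it in opposite directions. Apart from these shared arcs and the hubs, the lines are disjoint.

**Step 4.** Long arcs have length $M$, with tariff $a$ on red lines and tariff $b$ on blue lines. The first arc of blue line $j$ has the additional length $\tau_j$. All short arcs of round $(i,j)$ have tariff $w$ and length $\omega_{ij}$.

The long arcs that occupy the same position in a phase form a *layer*. Each layer is an $O$-$D$ cutset. Let $\Lambda$ be the number of layers, and let $W=\sum\omega_{ij}$.

Since $a$ and $b$ are positive, there is a $\delta>0$ such that every value $a\cdot z+b\cdot z'$, with $z,z'\in\mathbb Z_+^K$, that exceeds $\psi(d)$ does so by at least $\delta$. We take any $M\ge W\psi(d)/\delta$ and define the *base cost*

$$B=(M\Lambda+W)\,\psi(d).$$

A *selection* $X$ is a set of lines containing at most $h$ red lines of each phase and at most $d$ blue lines. Put $\omega(X)=\sum_{i,j\in X}\omega_{ij}$ and $\tau(X)=\sum_{j\in X}\tau_j$, where $i$ ranges over red lines and $j$ over blue lines.

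**Lemma 4.2.** *If $(a,b)$ is separated at $(d,h)$, then the crossing network satisfies*

$$\mathrm{OPT}\ \ge\ B-\max_X\,[\,2\psi(h)\,\omega(X)-\psi(1)\,\tau(X)\,],$$

*where $X$ ranges over all selections.*

**Proof.** Consider an integer flow of value $d$, with its cost as in (2.2). The *unit cost* of a layer is the sum of $\phi_a(|f_e|)$ over its red arcs and $\phi_b(|f_e|)$ over its blue arcs. By subadditivity, it is at least $\psi(d)$. Call the layer *tight* if equality holds.

If some layer is not tight, the flow costs at least $M(\Lambda\psi(d)+\delta)\ge B$. The empty selection shows that the maximum in the lemma is nonnegative, so the bound holds in this case. Assume from now on that all layers are tight.

*(a) Flows in a layer.* No arc of a layer carries flow backward, since the forward arcs alone cost at least $\psi(d)$. If the red arcs carry $s$ in total, then $\phi_a(s)+\phi_b(d-s)\le\psi(d)$. Hence $s$ is an optimal split, and $s\le h$ by (S1). So at most $h$ red arcs and at most $d$ blue arcs of the layer carry flow.

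Now let a red arc carry $f$ and a blue arc of the same layer carry $g$. The remaining arcs cost at least $\psi(d-f-g)$, so

$$\phi_a(f)+\phi_b(g)\le\psi(d)-\psi(d-f-g)\le\psi(f+g).$$

Together with (2.1), this gives

$$\phi_a(f)+\phi_b(g)=\psi(f+g).\tag{4.1}$$

*(b) A line carries flow on all of its long arcs or on none.* The flow on a line can change only in a round in which it shares an arc. In round $(i,j)$, let lines $i$ and $j$ carry $f$ and $g$ in the preceding layer, and $f'$ and $g'$ in the following layer.

Conservation gives $f+g=f'+g'$. By (4.1) and (S2), $\phi_a(f)=\phi_a(f')$, and therefore $\phi_b(g)=\phi_b(g')$. Cost functions vanish only at zero, so $f>0$ if and only if $f'>0$, and $g>0$ if and only if $g'>0$. By (a), the lines that carry flow form a selection $X$.

*(c) Cost of a round.* In round $(i,j)$, the shared arc carries $|g-f'|$. If $i\notin X$ or $j\notin X$, then its cost per unit length is exactly $\psi(f)+\psi(g)$. In every case,

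$$\psi(|g-f'|)\ \ge\ \psi(g)-\psi(f')\ \ge\ \psi(f)+\psi(g)-2\psi(h).$$

The other short arcs carry the flows of their own lines. The values of $\psi$ at the flows in the preceding layer add up to at least $\psi(d)$. So the round costs at least $\omega_{ij}\psi(d)$, less $2\psi(h)\omega_{ij}$ if both $i$ and $j$ belong to $X$.

The layers cost $M\Lambda\psi(d)$, and the tolls add at least $\psi(1)\tau(X)$. Summing these terms proves the lemma. ⊗

An integer design can thus profit from cancellation only where two lines of one selection cross. A fractional design can profit at every crossing.

**Proposition 4.3.** *If $\mathcal T$ is not compatible at $d$, then $\mathrm{LP}<\mathrm{OPT}$ on some $\mathcal T$-network.*

**Proof.** Take $a$ and $b$ from Lemma 4.1. Build the crossing network with one phase, $m$ red lines, $m$ blue lines, all weights equal to one, and no tolls. Then $W=m^2$, and Lemma 4.2 with $h=d$ gives

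$$\mathrm{OPT}\ge B-2d^2\psi(d).\tag{4.2}$$

Let $s$ be an optimal split of $d$. Lemma 4.1 implies $0<s<d$. Let $z^a$ be a cheapest configuration covering $s$ under $a$, and let $z^b$ be a cheapest configuration covering $d-s$ under $b$. Both are nonzero. Their sum $z$ lies in $Q$, and

$$w\cdot z\le a\cdot z^a+b\cdot z^b=\psi(d).$$

Each of the finitely many inequalities $\alpha\cdot z\ge1$ describing $Q$ has positive coefficients. So there is an $\varepsilon\in(0,1)$, independent of $m$, such that all of them satisfy

$$|\alpha\cdot z^a-\alpha\cdot z^b|\le(1-\varepsilon)\,\alpha\cdot z.\tag{4.3}$$

Load $z^a/m$ on the unshared arcs of the red lines, $z^b/m$ on the unshared arcs of the blue lines, and $(1-\varepsilon)z/m$ on the shared arcs. Call this design $x$.

To check feasibility, fix one of the inequalities $\alpha\cdot z\ge1$. Send $\alpha\cdot z^a/m$ along every red line and $\alpha\cdot z^b/m$ along every blue line. This flow has value $\alpha\cdot z\ge1$. By (4.3), it respects the capacities $\alpha\cdot x_e$. Hence $\alpha\cdot X_{S,T}\ge1$ on every $O$-$D$ cutset, and $x$ is feasible for P(HULL).

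Each layer costs $M\psi(d)$, and each of the $m^2$ rounds costs $(1-\varepsilon/m)\,w\cdot z$. Therefore $\mathrm{LP}\le B-\varepsilon m\,\psi(d)$. For $m>2d^2/\varepsilon$, this is less than the bound (4.2). ⊗

**Theorem 4.4.** *For any number of facility types, any positive integer capacities, any demand $d$ and any nonempty set $\mathcal T$ of tariffs, the following are equivalent.*

1. *$\mathcal T$ is compatible at $d$.*
2. *On every $\mathcal T$-network, P(HULL) has an integer optimal solution.*
3. *On every $\mathcal T$-network, the loaded shortest path solution is optimal for P(IP).*

**Proof.** Proposition 3.1 shows that 1 implies 2 and 3. If 1 fails, then 2 fails by Proposition 4.3. To see that 3 also fails, join $O$ to $D$ by the two bundles that realize the tariffs of Lemma 4.1. The optimal cost is $\psi(d)$, while any single arc costs at least $\min\{\phi_a(d),\phi_b(d)\}>\psi(d)$. ⊗

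Theorem 5.3 of [9] is the implication from 1 to 2 for $u=(1,C,\lambda C)$ and $|\mathcal T|=1$, together with the remark in Section 3.

## 5. A DICHOTOMY FOR COMPLEXITY AND FORMULATION SIZE

We next ask whether other inequalities, or other algorithms, can handle incompatible tariffs. In this section the capacities are fixed, and $\mathcal T$ is a fixed finite set of rational tariffs. The input consists of a $\mathcal T$-network with rational lengths and a demand.

Let $U$ be the least common multiple of the capacities. The *rate* of a tariff $c$ is $\min_k c_k/u_k$. Since lengths absorb scale factors, we assume that every member of $\mathcal T$ has rate one. Let $E$ be the componentwise minimum of $\mathcal T$. It also has rate one.

**Lemma 5.1.**

*(a) If a tariff $c$ has rate one, then $\phi_c(f)\ge f$ for all $f$, $\phi_c(U)=U$, and $\phi_c(d+U)=\phi_c(d)+U$ for all $d\ge KU$.*

*(b) For $d\ge KU$, the set $\mathcal T$ is compatible at $d$ if and only if $\phi_c(d)=\phi_E(d)$ for all $c\in\mathcal T$. In particular, compatibility at such a demand depends only on $d \bmod U$.*

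**Proof.** (a) The first two claims are clear. Fix a type $k^*$ with $c_{k^*}=u_{k^*}$. Replacing $U/u_k$ facilities of type $k$ by $U/u_{k^*}$ facilities of type $k^*$ never raises the cost. So every demand has a cheapest configuration in which the types other than $k^*$ supply at most $(K-1)U$ units. For the demand $d+U$, we can remove $U$ units of type $k^*$ from this configuration, which gives $\phi_c(d+U)\ge\phi_c(d)+U$. Subadditivity gives the reverse inequality.

(b) If all the values agree, the envelope at $d$ is $E/\phi_E(d)$, and so $\theta=1$. Otherwise, $\phi_b(d)>\phi_E(d)$ for some $b\in\mathcal T$. Choose $k^*$ with $b_{k^*}=u_{k^*}$, so that also $E_{k^*}=u_{k^*}$. By the argument in (a), some cheapest configuration $z$ covering $d$ under $E$ has $z_{k^*}>0$. The envelope satisfies $\alpha\le E/\phi_E(d)$, strictly in coordinate $k^*$. Hence $\alpha\cdot z<1$. ⊗

**Theorem 5.2.** *Fix the capacities, a finite nonempty set $\mathcal T$ of rational tariffs, and $r\in\{0,\dots,U-1\}$. Let $d_0=KU+r$. Consider P(IP) on $\mathcal T$-networks with demands $d\equiv r\pmod U$.*

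*(i) If $\mathcal T$ is compatible at $d_0$, then the problem is solvable in polynomial time, and has exact formulations of size polynomial in $|A|$.*

*(ii) Otherwise, the problem is strongly NP-hard. Moreover, there are a constant $\kappa>0$ and arbitrarily large graphs, with assigned tariffs and such demands, for which every exact formulation has size at least $2^{|A|^\kappa}$.*

**Proof of (i).** For $d\ge KU$, apply Lemma 5.1 and Proposition 3.1. Lemma 5.1(a) also lets us compute the arc costs and configurations in polynomial time.

For the finitely many demands $d<KU$, we use a standard token argument (compare Feldman and Ruhl [5]). A state records the positions of $d$ tokens. A move takes $p\ge1$ tokens from one node across an arc $e$, and loads a cheapest configuration covering $p$, at cost $\ell_e\phi_{c^e}(p)$. Any sequence of moves that brings all tokens from $O$ to $D$ yields a feasible design of the same cost.

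Conversely, (2.2) has an acyclic optimal flow. Process its nodes in topological order, and make one move on each arc that carries flow. This sequence costs OPT. The problem is therefore a shortest path problem on $|N|^d$ states. The usual flow formulation of that problem, with $x$ defined as the total loaded by the moves, is exact. ⊗

### 5.1 The Hard Case

Assume that $\mathcal T$ is not compatible at $d_0$. We need one pair of tariffs that stays separated, with the same $h$, as the demand grows.

**Lemma 5.3.** *There are available rational tariffs $a,b$ and a positive integer $h$ with the following properties. The tariffs $b$ and $w=a\wedge b$ have rate one. The pair $(a,b)$ is separated at $(d,h)$ for every demand $d$. The demand $d_0$ has an optimal split $s\ge1$.*

**Proof.** By Lemma 5.1(b), there are $b\in\mathcal T$ and $\varepsilon>0$ with $(1+2\varepsilon)\phi_E(d_0)<\phi_b(d_0)$. Put $h=\lceil U/\varepsilon\rceil$, and let $\Delta$ be a common denominator of the entries of $b$. Choose a rational $\rho\in[1+\varepsilon,1+2\varepsilon]$ such that

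$$\rho\,(\phi_E(f)-\phi_E(f'))\notin\tfrac1\Delta\mathbb Z\quad\text{whenever }0\le f,f'\le h\text{ and }\phi_E(f)\ne\phi_E(f').$$

This excludes only finitely many values of $\rho$ in the interval. Put $a=\rho E$. Then (S2) holds for every $d$, and $w$ has rate one.

An optimal split $s$ of any demand $d$ satisfies

$$(1+\varepsilon)s+(d-s)\le\psi(d)\le U\lceil d/U\rceil<d+U.$$

Hence $s\le h$, which is (S1). Finally, $\psi(d_0)\le\rho\,\phi_E(d_0)<\phi_b(d_0)$, so $0$ is not an optimal split of $d_0$. ⊗

Fix $a$, $b$, $h$ and $s$ as in the lemma, and define the constants

$$\gamma=\psi(s)+\psi(U)-\psi(|s-U|),\qquad \xi=\frac{\gamma}{4U},\qquad H=\left\lceil\frac{2h\,\psi(h)}{\xi\,\psi(1)}\right\rceil .$$

Monotonicity gives $\gamma\ge\psi(\min\{s,U\})>0$.

We reduce from 3SAT through the standard clause–variable game. For a formula $F$ on $n$ variables and an assignment $\sigma$, let $v_F(\sigma)$ be the fraction of clauses that $\sigma$ satisfies. Call $F$ *far* if $v_F(\sigma)\le9/10$ for all $\sigma$. Håstad [7] proved that it is NP-hard to distinguish satisfiable formulas from far ones.

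In the *$t$-fold game*, a referee draws $t$ clauses of $F$ independently and uniformly, and draws one of the three literals of each uniformly. The first player receives the tuple $q$ of clauses and answers, for each clause, with an assignment to its variables. The second player receives the tuple $y$ of variables of the chosen literals and answers with $t$ bits. They win if, in every coordinate, the clause is satisfied and the two answers agree on the chosen variable.

For far $F$ and $t=1$, no strategy wins with probability above $29/30$. Raz's parallel repetition theorem [11] then gives an absolute constant $\beta<1$ such that, for far $F$ and every $t$, no strategy wins with probability above $\beta^t$. Fix $t$ so that

$$2\psi(h)\,hH\beta^t\le\gamma/4.\tag{5.1}$$

This choice does not depend on $n$ or $F$.

**Construction of the network $G_n$**

**Step 1.** Create one phase for every $t$-tuple $q$ of three-literal clauses on $n$ variables, whether or not they occur in $F$. Its red lines are the at most $8^t$ possible answers to $q$.

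**Step 2.** Create one blue line for every $t$-tuple $y$ of variables and every answer to $y$. Add one further blue line $j_0$. Set $d=d_0+n^tU$.

**Step 3.** If $i$ answers $q$ and $j$ answers $y$, let $\omega_{ij}=\Pr[q,y]$ if these answers win, and $\omega_{ij}=0$ otherwise. Let $\tau_j=\xi\Pr[y]$. The line $j_0$ has zero weights and zero toll.

Here $W\le8^t$. We may take $1/\delta$ to be a common denominator of $a$ and $b$, and $M=\lceil8^t\psi(d)/\delta\rceil$. The graph has $n^{O(t)}$ arcs. The graph, its tariffs and its demand depend only on $n$. The formula affects only the lengths.

For an assignment $\sigma$, define a flow $f^\sigma$ as follows. In each phase, send $s$ units along the red line that answers according to $\sigma$. For each $y$, send $U$ units along the blue line that answers according to $\sigma$. Send $d_0-s$ units along $j_0$. This flow has value $d$.

**Proposition 5.4.**

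*(a) For every $F$ and $\sigma$, the flow $f^\sigma$ costs $B+\gamma/4-\gamma\,v_F(\sigma)^t$.*

*(b) If $F$ is far, then $\mathrm{OPT}\ge B-\gamma/4$.*

**Proof.** (a) By Lemma 5.1(a), every layer has unit cost

$$\phi_a(s)+\phi_b(d_0-s)+n^t\phi_b(U)=\psi(d_0)+n^tU=\psi(d).$$

Since $\psi$ is subadditive and is at most $\phi_a$ and $\phi_b$, the values of $\psi$ at the flows of a layer also add up to exactly $\psi(d)$. Thus round $(i,j)$ costs $\omega_{ij}\psi(d)$, less $\gamma\,\omega_{ij}$ if both lines answer according to $\sigma$. The total weight of the latter rounds is the probability that these answers win, which is $v_F(\sigma)^t$. The tolls add $U\xi=\gamma/4$.

(b) We bound the maximum in Lemma 4.2 by a standard list decoding argument. Fix a selection $X$. Call $y$ *heavy* if $X$ contains more than $H$ answers to $y$, and *light* otherwise.

A given answer to $q$ wins together with at most one answer to $y$. Hence the blue lines of a heavy $y$ contribute at most $h\Pr[y]$ to $\omega(X)$. They contribute at least $H\xi\Pr[y]$ to $\tau(X)$. By the choice of $H$, their contribution to $2\psi(h)\omega(X)-\psi(1)\tau(X)$ is at most zero.

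Let $\omega'$ be the contribution of the light tuples to $\omega(X)$. Let each player choose uniformly among the answers in $X$ to the question received, answering arbitrarily if there is none. The first player has at most $h$ choices, and on a light tuple the second has at most $H$. So they win with probability at least $\omega'/(hH)$, and hence $\omega'\le hH\beta^t$. By (5.1), the maximum in Lemma 4.2 is at most $\gamma/4$. ⊗

**Proof of Theorem 5.2(ii).** By Proposition 5.4, $\mathrm{OPT}\le B-3\gamma/4$ if $F$ is satisfiable, and $\mathrm{OPT}\ge B-\gamma/4$ if $F$ is far. The network can be built in polynomial time, and its demand is polynomially bounded and congruent to $r$. If $F$ has $m$ clauses, multiplying the lengths by a constant times $(3m)^t$ makes them polynomially bounded integers. This proves strong NP-hardness. Appendix I proves the bound on formulation size for the same graphs $G_n$. ⊗

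### 5.2 Nested Capacities and Flow Costs

**Corollary 5.5.** *Suppose that the capacities are nested and that $\mathcal T$ is a finite nonempty set of rational tariffs. If the functions $\phi_c$, $c\in\mathcal T$, are proportional, then $\mathcal T$ is compatible at every demand. Otherwise, Theorem 5.2(ii) applies for some residue $r$.*

**Proof.** With rates equal to one, proportional cost functions are equal. In that case (2.1) and subadditivity show that they also equal $\phi_E$. The envelope at any $d$ is then $E/\phi_E(d)$, so $\theta=1$.

For the converse, take any configuration that covers $f+U$. Remove its facilities in decreasing order of capacity until at least $U$ units have been removed. By divisibility, exactly $U$ units are removed. Therefore $\phi_c(f+U)=\phi_c(f)+U$ for all $f\ge0$. Two cost functions that differ at $f$ must then differ at $f+KU$, and Lemma 5.1(b) applies. ⊗

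The standing assumptions of [9] on a tariff $c=(1,m^1,m^2)$ are $1<m^1<C$ and $m^1<m^2<\lambda m^1$. They imply $\phi_c(1)=1$, $\phi_c(C)=m^1$ and $\phi_c(\lambda C)=m^2$. So in that model, when the demand is unrestricted, common breakeven points are exactly the condition that separates the two sides of the dichotomy.

**Example 2.** Let $u=(1,C)$, let the tariffs have the form $(1,m)$, and let $0<r<C$. After scaling to rate one, $\phi_c(r)=Cr/\operatorname{median}(r,m,C)$. A cheapest configuration covering $r$ uses only one facility type, so $\phi_E(r)$ is the least of these values. The demands $d\equiv r\pmod C$ therefore fall under Theorem 5.2(i) if $\operatorname{median}(r,m,C)$ is the same for all tariffs, and under Theorem 5.2(ii) otherwise. ⊗

**Remark.** Because the capacities need not be nested, the complexity dichotomy also covers flow costs. Suppose that a tariff $c$ comes with a rational charge $\pi\ge0$ per unit of flow and unit of length. Introduce a facility of every capacity $j=1,\dots,\max_ku_k$, priced at $\min\{c_k:u_k\ge j\}+j\pi$. The new tariff has cost function $\phi_c(f)+\pi f$. Since every design has an integer minimum cost flow, the two models have the same optimal value, and Theorem 5.2 applies to the new tariffs.

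For example, take one facility of capacity $C\ge2$ and price one. After scaling to rate one, the cost function is

$$f+\frac{C\lceil f/C\rceil-f}{1+C\pi}.$$

By Lemma 5.1(b), any two distinct rational values of $\pi$ make the problem with unrestricted demand strongly NP-hard.

## 6. CONCLUSIONS

We have located the boundary of the shortest path theory of single commodity network loading. In particular,

(i) for arbitrary integer capacities and any demand, the cutset linear program is exact on all networks precisely when the tariffs are compatible, and this is also the condition for one path to be optimal on all networks;

(ii) for fixed capacities, a fixed finite set of rational tariffs and a fixed residue class of demands, compatibility at one demand decides between polynomial solvability with small formulations and strong NP-hardness with no small formulations; and

(iii) for nested capacities and unrestricted demands, the easy side consists exactly of the tariff sets with proportional cost functions.

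These statements concern guarantees over all networks, and a particular network can be easy even when its tariffs are incompatible. Crossing networks are large and highly interconnected, so it is natural to ask how the boundary moves for planar or series-parallel networks. Our gap examples are also far from extremal. Proposition 3.1 bounds the ratio OPT/LP by $1/\theta$, and we have not determined the worst ratio for a given set of tariffs.

## APPENDIX I

We prove the bound on formulation size in Theorem 5.2(ii). The argument transfers a known lower bound through the reduction, in the manner of Braun, Pokutta and Zink [2]. We use the following result of Kothari, Meka and Raghavendra [8]. It is their Theorem 1.2 combined, as in their Corollary 1.3, with the Sherali–Adams lower bounds of Grigoriev [6] and Schoenebeck [13].

**Theorem I.1** ([8]). *For every $\varepsilon>0$ there is a $\kappa'>0$ such that the following holds for all large $n$. Let a polytope $P$ contain a point $\mu(\sigma)$ for each assignment $\sigma$ to $n$ variables. Suppose that each 3SAT formula $F$ on these variables has a linear function $\hat v_F$ with $\hat v_F(\mu(\sigma))=v_F(\sigma)$ for all $\sigma$. Suppose also that $\hat v_F\le1-\varepsilon$ on $P$ whenever $F$ is far. Then every linear system that projects onto $P$ has at least $2^{n^{\kappa'}}$ inequalities.*

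**Proof of the size bound.** Write out the bundles of $G_n$ as parallel arcs with tariffs in $\mathcal T$. Suppose that this graph has an exact formulation of size $R$.

*Step 1: the formulation accounts for every design.* Let $Y$ be the set of vectors $p\in\mathbb R^A$ such that some solution of the formulation has $c^e\cdot x_e\le p_e$ for all $e$. This polyhedron is closed upward and is the projection of a system of $R+|A|$ inequalities. For every $\ell\ge0$, the minimum of $\ell\cdot p$ over $Y$ is OPT.

It follows that $Y$ contains $(c^e\cdot x_e)_{e\in A}$ for every feasible integer design $x$. Otherwise a hyperplane would separate this vector from $Y$. Its normal $\ell$ would be nonnegative, because $Y$ is closed upward, and $x$ would cost less than OPT for these lengths.

For each of the tariffs $a,b,w$ and each flow value, fix a cheapest covering configuration, with every facility placed on a cheapest arc of its bundle. These choices turn $f^\sigma$ into a design, and so into a point $p^\sigma\in Y$. This point does not depend on $F$. Each of its coordinates depends on at most $4t$ variables of $\sigma$: at most $3t$ through a red line, and at most $t$ through a blue line.

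*Step 2: a relaxation of 3SAT.* Let $\mu(\sigma)$ be the vector of all multilinear monomials of degree at most $4t$ in $\sigma$, including the constant monomial. Every multilinear polynomial $g$ of degree at most $4t$ determines a linear function $\hat g$ by its coefficients, and $\hat g(\mu(\sigma))=g(\sigma)$. Applying this to each coordinate of $p^\sigma$ gives a linear map $\hat p$.

Let $P$ be the set of vectors $\mu$ such that:

- the constant coordinate of $\mu$ is one;
- $\hat g(\mu)\ge0$ whenever $g$ is the indicator function of an assignment to at most $4t$ variables; and
- $\hat p(\mu)\in Y$.

The first two conditions are the Sherali–Adams constraints. They make $P$ bounded, and they imply $\hat g(\mu)\ge0$ for every nonnegative function $g$ of at most $4t$ variables. The polytope $P$ contains every $\mu(\sigma)$, and it is the projection of a system of $R+n^{O(t)}$ inequalities.

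*Step 3: far formulas have small value on $P$.* Let $F$ be far, let $\ell$ be its length vector, and let $\mu\in P$. Write $V=v_F^{\,t}$, which is a polynomial of degree at most $3t$. Proposition 5.4(a) states that $\ell\cdot p^\sigma=B+\gamma/4-\gamma V(\sigma)$ for all $\sigma$. Multilinear representations are unique, so this identity passes to the linear functions. Since $\hat p(\mu)\in Y$, Proposition 5.4(b) gives

$$B+\gamma/4-\gamma\,\hat V(\mu)=\ell\cdot\hat p(\mu)\ \ge\ \mathrm{OPT}\ \ge\ B-\gamma/4 .$$

Thus $\hat V(\mu)\le1/2$.

Now consider the function $t(1-v_F)-(1-V)$. It is the average, over all $t$-tuples of clauses of $F$, of the number of violated clauses in the tuple minus the indicator that at least one is violated. Each of these terms is a nonnegative function of at most $3t$ variables. Hence

$$t\,(1-\hat v_F(\mu))\ \ge\ 1-\hat V(\mu)\ \ge\ 1/2,$$

so $\hat v_F(\mu)\le1-1/(2t)$.

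Theorem I.1 with $\varepsilon=1/(2t)$ now gives $R+n^{O(t)}\ge2^{n^{\kappa'}}$. Since $t$ is a constant and $|A|=n^{O(t)}$, there is a $\kappa>0$ such that $R\ge2^{|A|^\kappa}$ for all large $n$. ⊗
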